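# Fast Intertwiners for Arbitrary Lie Groups

Claude

*Autonomous unpublished manuscript*

### Approximating Smooth Steerable Convolutions on Bounded Regions

## Abstract

The linear layers of a group equivariant network are intertwiners between induced representations, and are written as twisted cross-correlations. On Euclidean space the FFT evaluates such a layer in nearly linear time. For most non-compact groups no comparable algorithm is known, and direct summation takes quadratic time.

In this paper we give one algorithm for all real Lie groups $G$, all closed subgroups $H_1,H_2$, and all finite-dimensional field types. Fix these data and bounded regions of $G/H_1$ and $G/H_2$. Suppose that the kernel is smooth at length scale $1/L$ and that the fields are sampled at $O(N)$ points, where $N=L^{\max_i\dim G/H_i}$. We show that the layer can be evaluated, to within any fixed inverse power of $L$, in $O(N^{\omega/2+\epsilon})$ arithmetic operations. Here $\omega$ is the exponent of matrix multiplication. If one of the two spaces is symmetric, for example hyperbolic space or the cone of positive definite matrices, then $O(N^{1+\epsilon})$ operations suffice. The kernel and the field are both inputs, while the constants of the algorithm are precomputed.

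The proof uses no irreducible representations. It attaches an approximate subgroup to each frequency and proves an approximate form of Mackey's double coset formula for these subgroups.

## 1 Introduction

Two facts make convolution a natural building block for learning from signals. It is the general translation equivariant linear map, and it can be computed quickly, even for large filters.

Work on group equivariant networks [2, 3] has generalized the first fact a long way. Cohen, Geiger and Weiler [1] describe the equivariant layers between fields on two homogeneous spaces $G/H_1$ and $G/H_2$ as twisted cross-correlations, and classify their kernels by double cosets. They recommend storing fields on $G/H_i$, which can be much smaller than $G$. A direct evaluation of the layer still visits every pair of sample points. We ask whether the second fact generalizes as far as the first.

Fast convolution is usually derived from a fast Fourier transform. For finite groups, Baum [4] treated the supersolvable case in $O(|G|\log|G|)$ operations, and Umans [5] treated all groups in $O(|G|^{\omega/2+\epsilon})$. Transforms on the sphere and on classical compact groups were developed by Driscoll and Healy [6] and by Maslen [7]. Non-compact groups have been handled one family at a time, notably the Euclidean motion groups by Kyatkin and Chirikjian [8]; see also the survey [9]. This route is hard to follow in general. The irreducible unitary representations of a non-compact group are typically infinite-dimensional, and for groups that are not of type I they have no reasonable classification.

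We work with local properties of the group instead. Viewed at a finite resolution, a small neighbourhood of the identity resembles a finite $p$-group, with concentric balls playing the role of a chain of normal subgroups. The representations of such a group are induced from characters of subgroups, and Mackey's formula describes how those characters occur in a space of fields. We construct approximate versions of the subgroups and use Mackey's formula to count how many numbers have to be stored.

Several ingredients come from earlier work. The analogy is suggested by Howe's orbit method for compact $p$-adic groups [10] and by Baum's algorithm. Localizing vectors in the dual of the Lie algebra is the method of Nelson and Venkatesh [11], and anisotropic cells around regular frequencies appear in Nelson [12]. Slowly varying metrics are due to Hörmander [13]. Trading spatial resolution for frequency resolution in stages is the butterfly scheme [14, 15], which has recently been applied to harmonic transforms on manifolds [16]. Our contribution is a system of cells that works at every frequency of every Lie group, together with the double coset count and the weight sharing that turn it into an algorithm.

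### 1.1 Outline and Summary of Results

Let $(\rho_i,V_i)$ be a representation of $H_i$. The kernels of [1] are the functions $\kappa:G\to\operatorname{Hom}(V_1,V_2)$ with
$$
\kappa(h_2gh_1)=\rho_2(h_2)\,\kappa(g)\,\rho_1(h_1). \tag{1}
$$
Choose coset representatives $y_1,\dots,y_{N_1}$ for the input points and $x_1,\dots,x_{N_2}$ for the output points, and absorb any quadrature weights into the input values $f_i\in V_1$. The twisted cross-correlation then becomes
$$
\boxed{\,u_j=\sum_{i=1}^{N_1}\kappa(x_j^{-1}y_i)\,f_i\,} \tag{2}
$$

Put $n_i=\dim G/H_i$ and $n=\max(n_1,n_2)$, and let $2b$ be the largest dimension of a coadjoint orbit of $G$. Call $G/H$ *symmetric* if the Lie algebra of $H$ is the fixed algebra of an involutive automorphism of the Lie algebra of $G$. Define
$$
\gamma=\begin{cases}0&\text{if } G/H_1\text{ or }G/H_2\text{ is symmetric},\\ \min(n_1/2,\ n_2/2,\ b)&\text{otherwise.}\end{cases}
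$$

**Theorem 1.1.** *Let $G$ be a real Lie group, $H_1,H_2$ closed subgroups, $\rho_1,\rho_2$ continuous finite-dimensional representations, and $\Omega\subset G$ a compact set. For all $\epsilon,K>0$ there are constants $C,k$ and a compact set $\Omega'\subset G$ with the following property.*

*For every $L\ge2$ and all points $y_i,x_j\in\Omega$, there is an arithmetic circuit over $\mathbb C$ of size at most*
$$
C\left((N_1+N_2)L^{\epsilon}+L^{\,n+(\omega-2)\gamma+\epsilon}\right).
$$
*Its inputs are the $f_i$ and the values of $\kappa$ on a fixed grid of at most $CL^{n_1+\epsilon}$ points. For every smooth $\kappa$ satisfying (1), it computes each $u_j$ with error at most*
$$
CL^{-K}\,|\kappa|_k\sum_i|f_i|,\qquad\text{where}\quad |\kappa|_k=\max_{j\le k}L^{-j}\|\kappa\|_{C^j(\Omega')}.
$$

With $N=L^n$ and $N_1,N_2=O(N)$, the size is $O(N^{\omega/2+\epsilon})$ in general and $O(N^{1+\epsilon})$ in the symmetric case. The bound $\omega<2.372$ [17] gives $O(N^{1.186})$, and the bound $\omega\le9/4$ announced in [18] would give $O(N^{9/8+\epsilon})$. The stabilizers need not be compact, the group need not be unimodular, and the $\rho_i$ need not be unitary. As in [5], we do not count the cost of finding the constants of the circuit. They depend on neither $\kappa$ nor $f$.

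Section 2 fixes notation. Section 3 constructs the approximate subgroups and counts their double cosets. Section 4 gives a nearly linear transform between point values and coefficients that we call packets. Section 5 shows that an intertwiner acts on packets by blocks which are shared along coadjoint orbits, so that the layer factors as
$$
f\ \xrightarrow{\ \text{sparse steps}\ }\ \text{input packets}\ \xrightarrow{\ \text{shared blocks}\ }\ \text{output packets}\ \xrightarrow{\ \text{sparse steps}\ }\ u .
$$
Section 6 gives examples.

## 2 Mathematical Background

### 2.1 Fields and frequencies

In Sections 2–4 we consider one closed subgroup $H$ with a representation $(\rho,V)$, which we take to be complex. In these sections $X=G/H$ and $n=\dim X$. A *field* is a smooth Mackey function, that is, a map $F:G\to V$ with $F(gh)=\rho(h)^{-1}F(g)$.

Fix a Euclidean norm $|\cdot|$ on the Lie algebra $\mathfrak g$ and its dual. We call elements $t\in\mathfrak g^*$ *frequencies*. An automorphism $\alpha$ of $\mathfrak g$ acts on them by $\alpha t=t\circ\alpha^{-1}$, and we write $gt$ for $\operatorname{Ad}(g)t$.

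Let $\mathfrak h_x$ be the Lie algebra of the stabilizer of $x\in X$. Then $T_xX=\mathfrak g/\mathfrak h_x$ and $T_x^*X=\mathfrak h_x^\perp\subset\mathfrak g^*$. The quotient norms define a Riemannian metric on $X$.

### 2.2 Two facts about matrices

We use two standard results of matrix analysis; see [19].

*The Daleckii–Krein formula.* Let $M_\tau$ be a smooth path of Hermitian matrices and $\phi$ a smooth function. In an orthonormal eigenbasis of $M_\tau$, with eigenvalues $\lambda_j$, the derivative of $\phi(M_\tau)$ has entries
$$
\frac{\phi(\lambda_j)-\phi(\lambda_l)}{\lambda_j-\lambda_l}\,(\dot M_\tau)_{jl}.
$$
The quotient is read as $\phi'(\lambda_j)$ when $\lambda_j=\lambda_l$.

*The Heinz inequality.* If $A,A'$ are positive definite and both $T$ and $A'TA^{-1}$ have norm at most $C$, then so does $A'^{1/2}TA^{-1/2}$.

### 2.3 Scales and conventions

Fix an integer $\ell\ge2$, which will be chosen large at the end, and put
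$$
R=L^{1/\ell},\qquad \Lambda=LR^2 .
$$
The *scales* are the numbers $s=R^{-j}$ with $3\le j\le\ell+1$. The *top* scale is $R^{-3}$ and the *bottom* scale is $1/(LR)$. We assume that $L$ is large, since for bounded $L$ the zero circuit satisfies the theorem.

The constants in $\lesssim$, $\approx$ and $O(\cdot)$ may depend on $\ell$, $k$ and the fixed data, but not on $L$ or the sample points. We write
$$
a\lessapprox a'\quad\text{if}\quad a\lesssim R^{C_0}a'\ \text{ with } C_0 \text{ depending only on }\dim G .
$$
Group elements and points of $X$ always range over compact sets independent of $L$, and frequencies satisfy $|t|\lesssim\Lambda$. Each construction below is applied a bounded number of times, so these sets and constants may grow at each use.

## 3 Approximate Subgroups

### 3.1 A norm for each frequency

Fix a scale $s$. Define the skew operator $B_t$ on $\mathfrak g$ by $\langle B_tY,Z\rangle=t([Y,Z])$, and put
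$$
\boxed{\,A_t=(s^{-4}-B_t^2)^{1/2},\qquad \|Y\|_t=\langle A_tY,Y\rangle^{1/2}\,} \tag{3}
$$
The dual norm on $\mathfrak g^*$ is also written $\|\cdot\|_t$. We write $\|\cdot\|_{t,s}$ when the scale matters. Note that $\|\cdot\|_{-t}=\|\cdot\|_t$.

Let $P_t\subset\mathfrak g$ be the unit ball. We will see that $\exp P_t$ behaves like a subgroup on which $e^{it}$ is a character.

**Lemma 3.1.** *There is a constant $c>0$ such that the following hold.*

*(a) $|Y|\le s\|Y\|_t$, $\ |t([Y,Z])|\le\|Y\|_t\|Z\|_t$, and $\ \|[Y,Z]\|_t\lesssim s\|Y\|_t\|Z\|_t$.*

*(b) If $\|\xi\|_t\le c/s$, the norms $\|\cdot\|_{t+\xi}$ and $\|\cdot\|_t$ agree up to a factor of 2.*

*(c) $\|\alpha Y\|_{\alpha t}\approx\|Y\|_t$ for $\alpha$ in a compact set of automorphisms.*

*(d) If $|Y|\lesssim s$ and $\|e^Yt-t\|_t\le r\le c/s$, then $\|Y\|_t\lesssim1+r$.*

*Proof.* (a) The first two bounds hold because $A_t\ge s^{-2}$, the operators $A_t$ and $B_t$ commute, and $A_t^{-1}B_t$ has norm at most one.

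It suffices to prove the third for eigenvectors $Y,Z$ of $A_t$ with $|Y|=|Z|=1$ and eigenvalues $a\ge a'\ge s^{-2}$. Put $W=[Y,Z]$. The Jacobi identity gives $|B_tW|\lesssim|B_tY|+|B_tZ|\lesssim a$, so $|A_tW|\lesssim a$. Hence
$$
\|W\|_t^2\le|W|\,|A_tW|\lesssim a\le s^2aa'=s^2\|Y\|_t^2\|Z\|_t^2 .
$$

(b) Put $A=A_{t+\tau\xi}$. Then $A=\phi(iB_{t+\tau\xi})$ for the 1-Lipschitz function $\phi(\lambda)=(s^{-4}+\lambda^2)^{1/2}$. Since $A$ is diagonal in the basis used in the Daleckii–Krein formula, the Hilbert–Schmidt norms satisfy
$$
\|A^{-1/2}\dot AA^{-1/2}\|_{HS}\le\|A^{-1/2}B_\xi A^{-1/2}\|_{HS}\lesssim s\|\xi\|_{t+\tau\xi}.
$$
The last step applies (a) to $\langle B_\xi Y,Z\rangle=\xi([Y,Z])$. So, as long as the norms agree up to a factor of 2, their logarithmic derivative in $\tau$ is $O(c)$. For small $c$ this persists until $\tau=1$.

(c) We have $|A_tY|^2=s^{-4}|Y|^2+|B_tY|^2$ and $\langle B_{\alpha t}\alpha Y,\alpha Z\rangle=\langle B_tY,Z\rangle$. Therefore $|A_{\alpha t}\alpha Y|\approx|A_tY|$. Apply the Heinz inequality to $\alpha$ and $\alpha^{-1}$.

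(d) Let $D$ be the infinitesimal action of $Y$ on $\mathfrak g^*$, so that $e^Yt=e^Dt$ and $Dt=-B_tY$. By (b) and (c), the operator $e^D$ is bounded for $\|\cdot\|_t$. Moreover
$$
Dt=\vartheta(e^D)(e^Yt-t),\qquad \vartheta(z)=\frac{\log z}{z-1}.
$$
The spectrum of $e^D$ lies within $O(s)$ of 1, where $\vartheta$ is holomorphic. By Hermite interpolation, $\vartheta(e^D)$ is a polynomial in $e^D$ of degree less than $\dim G$ with bounded coefficients. Thus $\|Dt\|_t\lesssim r$, and
$$
\|Y\|_t^2=s^{-4}\langle A_t^{-1}Y,Y\rangle+\|Dt\|_t^2\le s^{-2}|Y|^2+\|Dt\|_t^2\lesssim1+r^2 .\qquad\square
$$

### 3.2 The group law

Write $Y*Z=\log(e^Ye^Z)$. By *$t$-coordinates* we mean linear coordinates on $\mathfrak g$ that are orthonormal for $\|\cdot\|_t$. A function is *tame* if its derivatives of each order, including order zero, are $O(1)$ in these coordinates.

**Lemma 3.2.** *For $\|Y\|_t,\|Z\|_t\lesssim R$, the function $Y*Z-Y-Z$ is $O(1/R)$ in $t$-coordinates, as are its derivatives of each order. For $\|Y\|_t,\|Z\|_t\lesssim1$, the function $t(Y*Z)-t(Y)-t(Z)$ is tame.*

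*Proof.* By Lemma 3.1(a) the bracket has norm $O(s)$. So Dynkin's form of the Baker–Campbell–Hausdorff series converges absolutely on a complex ball of radius $\approx1/s$. On a ball of radius $r\lesssim R$, its terms of degree at least two sum to $O(sr^2)=O(1/R)$.

Each of these terms is a bracket, and $|t([W,W'])|\le\|W\|_t\|W'\|_t$. So applying $t$ to their sum gives $O(r^2)$. Cauchy's estimates bound the derivatives. $\square$

In particular, if $\mathfrak m$ is the $\|\cdot\|_t$-orthogonal complement of $\mathfrak h_x$, then
$$
(U,W)\mapsto U*W,\qquad U\in\mathfrak m,\ W\in\mathfrak h_x, \tag{4}
$$
is a tame change of variables, with tame inverse, on any ball of radius $O(1)$.

### 3.3 Double cosets

Two frequencies $t,t'$ are *$r$-close* if $\|t-t'\|_t\le r$ or $\|t-t'\|_{t'}\le r$. Two points $x,x'\in X$ are *$r$-close for $t$* if $x'=e^Yx$ with $\|Y\|_t\le r$. A set is *$r$-separated* if no two of its members are $r$-close, and *separated* means 1-separated. Separated sets of points stand in for sets of double cosets in $\exp P_t\backslash G/H$.

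For $1\le r\lesssim R$, Lemmas 3.1 and 3.2 show that closeness is transitive up to a constant factor in $r$. Up to such a factor, it is also preserved by bounded group elements. Comparing volumes in $t$-coordinates gives
$$
\text{a separated set has }\lessapprox1\text{ members that are }O(R)\text{-close to a given element.} \tag{5}
$$
For points, this uses that $e^{Y}x$ and $e^{Y'}x$ are 1-close when $\|Y\|_t\lesssim R$ and $\|Y-Y'\|_t\le1/2$. We also note that
$$
\|\xi\|_t\lesssim R\quad\Longrightarrow\quad|\xi|\lesssim R(s^{-1}+\Lambda^{1/2})\lesssim\Lambda. \tag{6}
$$

In Mackey's formula, a double coset contributes only if the two representations are compatible on its stabilizer. Accordingly, we call $x$ *active for $t$* if some $\xi\in\mathfrak h_x^\perp$ is $O(R)$-close to $t$. The next lemma bounds the number of active double cosets in terms of $\dim X$, however large $G$ is.

**Lemma 3.3.** *Let $\mathcal T$ be a separated set of frequencies, and fix $c_0>0$. For each $t\in\mathcal T$, let $\Xi(t)$ be a set of points that is $c_0$-separated and active for $t$. Then*
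$$
\sum_{t\in\mathcal T}|\Xi(t)|\lessapprox L^n .
$$

*Proof.* For $x\in\Xi(t)$, choose $\xi\in\mathfrak h_x^\perp$ that is $O(R)$-close to $t$. With $\mathfrak m$ as in (4) and a small constant $c_1$, define a subset of $T^*X$ by
$$
E(t,x)=\{(e^Ux,\ e^U(\xi+\eta))\ :\ U\in\mathfrak m,\ \|U\|_t\le c_1,\ \eta\in\mathfrak h_x^\perp,\ \|\eta\|_t\le1\}.
$$
We first show that its volume is $\gtrsim1$. Let $v$ be the volume of the image of $P_t$ in $\mathfrak g/\mathfrak h_x$.

The map $U\mapsto e^Ux$ is injective. Indeed, if $e^Ux=e^{U'}x$, then $W=(-U')*U$ has small Euclidean norm and $e^W$ fixes $x$. Since $H$ is closed, $W\in\mathfrak h_x$. Now $U=U'*W$, so $U=U'$ by (4).

The differential of this map is the composition of $(1-e^{-\operatorname{ad}U})/\operatorname{ad}U$, projection to $\mathfrak g/\mathfrak h_x$, and translation by $e^U$. The first factor is $1+O(s)$ in $t$-coordinates, and the last has bounded distortion. Hence the Jacobian is comparable to its value at $U=0$, and the base of $E(t,x)$ has volume $\approx v$.

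The vectors $\eta$ fill the polar ellipsoid of the image of $P_t$. So each fiber has volume $\approx1/v$, and $E(t,x)$ has volume $\approx1$.

Next we bound the overlap. For fixed $t$ and small $c_1$, the sets $E(t,x)$ are disjoint because $\Xi(t)$ is $c_0$-separated. By Lemma 3.1(a), $e^U$ is bounded for $\|\cdot\|_t$ and $\|e^Ut-t\|_t\lesssim1$. So all covectors in $E(t,x)$ are $O(R)$-close to $t$. By (5), each point of $T^*X$ lies in $\lessapprox1$ of the sets.

By (6), all the sets lie in a region of $T^*X$ of volume $\lesssim\Lambda^n\lessapprox L^n$. $\square$

## 4 The Packet Transform

### 4.1 Packets

A *packet* with scale $s$, frequency $t$ and base $g\in G$ is a linear functional on fields of the form
$$
\boxed{\,p(F)=\int_{\mathfrak g}e^{it(Y)}\,\langle w(Y),F(e^Yg)\rangle\,d_tY\,} \tag{7}
$$
Here $d_tY$ is Lebesgue measure in $t$-coordinates, and the window $w:\mathfrak g\to V^*$ is tame and supported in $\|Y\|_t\lesssim1$. In a *family* of packets these bounds are understood to be uniform. The *base point* of $p$ is $gH$.

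A functional is *negligible* if, for every $j$, it is $O(L^{-j})$ times the supremum of $|F|$ on a fixed compact set. A *short combination* is a linear combination of $\lessapprox1$ terms with coefficients $O(1)$, plus a negligible functional.

**Lemma 4.1.** *Let $p$ be the packet (7).*

*(a) For bounded $a\in G$, the translate $F\mapsto p(F(a\,\cdot))$ is a packet with frequency $at$ and base $ag$.*

*(b) If $gH$ is $O(1)$-close for $t$ to $g_0H$, then $p$ is also a packet with frequency $t$ and base $g_0$.*

*(c) If no element of $\mathfrak h_{gH}^\perp$ is $R$-close to $t$, then $p$ is negligible.*

*Proof.* (a) Substitute $Y'=\operatorname{Ad}(a)Y$ and use Lemma 3.1(c).

(b) Write $g=e^Zg_0h$, where $\|Z\|_t\lesssim1$ and $h\in H$ is bounded. Then $F(e^Yg)=\rho(h)^{-1}F(e^{Y*Z}g_0)$. Substitute $Y'=Y*Z$. By Lemma 3.2, $e^{it(Y)}$ equals $e^{it(Y')}$ times a tame function, which we absorb into the window.

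(c) The hypothesis implies that the restriction of $t$ to $\mathfrak h_{gH}$ has dual norm greater than $R$. In the variables (4), the Mackey condition gives
$$
F(e^Ue^Wg)=\rho(g^{-1}e^Wg)^{-1}F(e^Ug).
$$
So for fixed $U$, the integrand depends on $W$ as $e^{it(W)}$ times a tame, compactly supported function. Repeated integration by parts in $W$ gives $O(R^{-j})$ for every $j$. $\square$

### 4.2 Resolving the redundancy

**Lemma 4.2.** *(a) Consider a family of packets of one scale whose frequencies are $O(R)$-close to $t$. There are a separated set $\Xi$ of active points for $t$, and a family of $\lessapprox|\Xi|$ packets with frequencies $O(R)$-close to $t$, such that every given packet is a short combination of the new ones.*

*(b) For any family of packets of one scale, there is a family of $\lessapprox L^n$ packets of that scale such that every given packet is a short combination of the new ones.*

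*Proof.* (a) Discard the packets that are negligible by Lemma 4.1(c). The base points of the remaining packets are active for $t$. Let $\Xi$ be a maximal separated subset of these points, and fix a base $g_0$ above each member. By Lemma 4.1(b), we may assume that every packet has one of these bases.

Choose a cube of bounded size in $t$-coordinates, and a tame cutoff $\chi$ supported inside it and equal to one on the supports of all the windows. For a packet with frequency $\tilde t$ and window $w$, expand $e^{i(\tilde t-t)(Y)}w(Y)$ in a Fourier series on the cube and multiply by $\chi$. The modes $\nu$ outside a ball $\|\nu\|_t\lesssim R$ contribute a negligible functional.

The remaining terms are bounded multiples of the packets with base $g_0$, frequency $t+\nu$ and window $\chi v$, where $v$ runs through a basis of $V^*$. There are $\lessapprox1$ of these for each $g_0$.

(b) Choose a maximal separated set among the frequencies of the family, and assign each packet to a member that is 1-close to its frequency. Apply (a) to each part, and sum the sizes using Lemma 3.3. $\square$

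### 4.3 Changing the scale

**Lemma 4.3.** *Let $s$ and $s'=Rs$ be scales. A packet of either scale is a short combination of packets of the other.*

*Proof.* From (3), $\|Y\|_{t,s'}\le\|Y\|_{t,s}\le R\|Y\|_{t,s'}$.

Let $p$ have scale $s$. Expand the measure $w\,d_tY$ in a Fourier series on a cube of bounded size in $(t,s')$-coordinates, and multiply by a cutoff as above. The coefficient of the mode $\nu$ is $O((1+\|\nu\|_{t,s})^{-j})$ for every $j$. So we need only the modes with $\|\nu\|_{t,s}\le R$.

These modes satisfy $\|\nu\|_{t,s'}\le R^2\le c/s'$. Hence there are $\lessapprox1$ of them. By Lemma 3.1(b) and (6), each gives a packet of scale $s'$ and frequency $t+\nu$.

Now let $p$ have scale $s'$. A partition of unity splits its window into $\lessapprox1$ pieces, each supported on a ball of bounded radius in $(t,s)$-coordinates. The centre $Z$ of such a ball satisfies $\|Z\|_{t,s'}\lesssim1$ and $\|Z\|_{t,s}\lesssim R$. Substitute $Y=Y'*Z$.

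By Lemma 3.2 at scale $s$, the map $Y'\mapsto Y'*Z-Z$ is close to the identity, with all its derivatives. By the same lemma at scale $s'$, the function $t(Y)-t(Y')-t(Z)$ is tame at scale $s'$, and hence also at scale $s$. So the piece is a bounded multiple of a packet with scale $s$, frequency $t$ and base $e^Zg$. $\square$

### 4.4 From points to packets and back

Cover the relevant compact part of $X$ by finitely many coordinate charts, each with a smooth section to $G$. *The grid* consists of the lifts of the cubic grids of spacing $1/(LR)$ in these charts. It has $\lessapprox L^n$ points. We define $|F|_k$ as in Theorem 1.1.

**Proposition 4.4.** *There is a constant $C_1$, independent of $k$, for which the following hold.*

*(a) Given $g_1,\dots,g_M\in\Omega$, there are a family $\mathcal D$ of $\lessapprox L^n$ top scale packets and a matrix $S$ that maps $(p(F))_{p\in\mathcal D}$ to $(F(g_i))_i$, with error $O(R^{-k}|F|_k)$ in each entry. The absolute row sums of $S$ are $O(L^{C_1})$. Both $S$ and $S^T$ can be applied in $\lessapprox M+L^n$ operations.*

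*(b) Given a finite family $\mathcal P$ of top scale packets, the values $p(F)$ for $p\in\mathcal P$ can be computed from the values of $F$ on the grid in $\lessapprox|\mathcal P|+L^n$ operations, with error $O(L^{C_1}R^{-k}|F|_k)$.*

*Proof.* (a) Start at the bottom scale with frequency zero, so that $\|Y\|_0=LR|Y|$. Take a window with integral one whose moments of orders $1,\dots,k-1$ vanish. By Taylor's theorem, each component of $F(g_i)$ is the value of such a packet, up to $O(R^{-k}|F|_k)$.

Reduce this family to $\lessapprox L^n$ packets by Lemma 4.2(b). Express these in packets of the next scale by Lemma 4.3, reduce again, and continue to the top scale. This writes $S$ as a product of $O(\ell)$ matrices. Each has $\lessapprox M+L^n$ rows, and $\lessapprox1$ nonzero entries of size $O(1)$ in each row. The operation count and the bound on row sums follow. Negligible errors remain negligible when multiplied by these matrices.

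(b) Start with $\mathcal P$ and alternate the same two lemmas, now descending to the bottom scale. A packet of that scale is a measure of bounded mass supported within distance $O(1/(LR))$ of its base. On such a set, interpolation by polynomials of degree less than $k$ in each variable recovers $F$ from $O(1)$ grid values, with error $O(R^{-k}|F|_k)$. The sparse matrices multiply this error by $O(L^{C_1})$. $\square$

## 5 Intertwiners

We now return to two spaces $G/H_1$ and $G/H_2$, with $n=\max(n_1,n_2)$. By (1), the rows of $\kappa(x^{-1}y)$ are fields in $y$ for the dual of $\rho_1$, and its columns are fields in $x$ for $\rho_2$. So we can apply an input packet $p$ in $y$ and an output packet $q$ in $x$. For output packets we use the phase $e^{-it}$, which changes nothing in Section 4. The result is
$$
\Phi(q,p)=\iint e^{it_1(Y)-it_2(Z)}\,\big\langle w_2(Z),\ \kappa(x^{-1}e^{-Z}e^{Y}y)\,w_1(Y)\big\rangle\,d_{t_1}Y\,d_{t_2}Z, \tag{8}
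$$
where $y,x$ are the bases of $p,q$. This number does not change when both packets are translated by the same group element.

Apply Proposition 4.4(a) on each side, obtaining families $\mathcal D_1,\mathcal D_2$ and matrices $S_1,S_2$. The sum (2) is then approximated by
$$
S_2\,\Phi\,S_1^Tf,\qquad \Phi=(\Phi(q,p))_{q\in\mathcal D_2,\,p\in\mathcal D_1}, \tag{9}
$$
with error $O(L^{C_1}R^{-k}|\kappa|_k\sum|f_i|)$ in each entry. It remains to apply $\Phi$. From now on $s=R^{-3}$.

### 5.1 Equivariance ⇒ block structure

**Lemma 5.1.** *Unless $t_1$ and $t_2$ are $O(R)$-close, $\Phi(q,p)=O(L^{-j}|\kappa|_0)$ for every $j$.*

*Proof.* Suppose first that
$$
|(t_1-t_2)(W)|\le R\max(\|W\|_{t_1},\|W\|_{t_2})\quad\text{for all }W.
$$
By duality, $t_1-t_2=\xi_1+\xi_2$ with $\|\xi_i\|_{t_i}\le R$. Both frequencies are then $R$-close to $t_1-\xi_1$, so they are $O(R)$-close to each other.

Otherwise there is a $W$, of norm at most one in both norms, such that $\theta=(t_1-t_2)(W)$ exceeds $R$. Translate both packets by $e^{\tau W}$, where $|\tau|\le1$, and substitute $Y'=(\tau W)*Y$ and $Z'=(\tau W)*Z$. By Lemma 3.2,
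$$
\Phi(q,p)=e^{-i\tau\theta}\beta(\tau),
$$
where $\beta(\tau)$ is an integral of the form (8) in which only the windows depend on $\tau$, and do so tamely. Every derivative of $\beta$ is therefore $O(|\kappa|_0)$. But $\beta(\tau)=e^{i\tau\theta}\Phi(q,p)$, so $\theta^j|\Phi(q,p)|\lesssim|\kappa|_0$ for every $j$. $\square$

Let $\mathcal T$ be a maximal separated set among the frequencies of $\mathcal D_1$. Partition $\mathcal D_1$ into sets $\mathcal D_1(t')$ of packets with frequency 1-close to $t'\in\mathcal T$. Let $\mathcal D_2(t')$ consist of the packets of $\mathcal D_2$ with frequency $O(R)$-close to $t'$, with a large enough constant.

By Lemma 5.1 we need only the blocks $\mathcal D_2(t')\times\mathcal D_1(t')$ of $\Phi$. By (5), each output packet occurs in $\lessapprox1$ of them.

### 5.2 Equivariance ⇒ weight sharing

Let $\mathcal U=\{e^Y:|Y|\le s\}$. Choose a maximal subset $\mathcal R\subset\mathcal T$ such that, for distinct $t,\tilde t\in\mathcal R$, no element of $\mathcal Ut$ is 1-close to an element of $\mathcal U\tilde t$. By maximality, each $t'\in\mathcal T$ is moved $O(1)$-close to some $t\in\mathcal R$ by some $a_{t'}\in\mathcal U^{-1}\mathcal U$. This divides $\mathcal T$ into classes $\mathcal T_t$, one for each $t\in\mathcal R$.

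Fix $t\in\mathcal R$. For every $t'\in\mathcal T_t$, translate $\mathcal D_1(t')$ and $\mathcal D_2(t')$ by $a_{t'}$. This leaves the block of $t'$ unchanged, and makes all the frequencies $O(R)$-close to $t$.

Apply Lemma 4.2(a) once to all the translated input packets of the class, and once to all the translated output packets. We obtain separated active sets $\Xi_1(t),\Xi_2(t)$, of sizes $m_1(t),m_2(t)$, and reference families of $\lessapprox m_1(t)$ and $\lessapprox m_2(t)$ packets. Let $\Phi_t$ be the matrix (8) between the reference families. Up to negligible error, the block of each $t'\in\mathcal T_t$ is
$$
\boxed{\,E_{2,t'}^T\,\Phi_t\,E_{1,t'}\,} \tag{10}
$$
where the matrices $E_{i,t'}$ have $\lessapprox1$ nonzero entries, of size $O(1)$, in each column.

Applying all the $E_{i,t'}$ takes $\lessapprox L^n$ operations. What remains is one matrix product for each class: $\Phi_t$ times a matrix with $|\mathcal T_t|$ columns.

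### 5.3 The size of the blocks

Let $\mathcal S_t$ be a maximal separated subset of $\mathcal Ut$, and put $J_t=|\mathcal T_t|+|\mathcal S_t|$.

**Lemma 5.2.** *For $i=1,2$:*

*(a) $\sum_{t\in\mathcal R}J_t\,m_i(t)\lessapprox L^{n_i}$;*

*(b) $m_i(t)\lessapprox J_t$;*

*(c) $m_i(t)\lessapprox L^b$;*

*(d) $m_i(t)\lessapprox1$ if $G/H_i$ is symmetric.*

*Consequently $\min(m_1(t),m_2(t))\lessapprox L^\gamma$.*

*Proof.* (a) By Lemma 3.1(b,c), there is a constant $c_0>0$ with two properties. For $t'\in\mathcal T_t$, the set $a_{t'}^{-1}\Xi_i(t)$ is $c_0$-separated and active for $t'$. For $at\in\mathcal S_t$ with $a\in\mathcal U$, the set $a\,\Xi_i(t)$ is $c_0$-separated and active for $at$.

The set $\mathcal T$ is separated. By the choice of $\mathcal R$, so is the disjoint union of the $\mathcal S_t$. Apply Lemma 3.3 to each of them.

(b) The relevant compact part of $G/H_i$ is covered by $\lessapprox1$ patches $\mathcal Ux_0$. Write each point of $\Xi_i(t)$ in a given patch as $a^{-1}x_0$ with $a\in\mathcal U$, and label it by a member of $\mathcal S_t$ that is 1-close to $at$.

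Suppose that $a^{-1}x_0$ and $\tilde a^{-1}x_0$ have the same label. Then $\tilde a^{-1}a=e^Y$ with $|Y|\lesssim s$, and $e^Yt$ is $O(1)$-close to $t$. Lemma 3.1(d) gives $\|Y\|_t\lesssim1$. Since $\tilde a^{-1}x_0=e^Ya^{-1}x_0$, the two points are $O(1)$-close. By (5), each label is used $\lessapprox1$ times.

(c) The rank of $B_t$ is at most $2b$. So at most $2b$ eigenvalues of $A_t$ exceed $R^6$, and these are $\lessapprox L$. Thus $1/\operatorname{vol}(P_t)\lessapprox L^b$.

In a compact subset of $G$, take a maximal family of elements $g$ for which the sets $\exp(P_t/10)g$ are disjoint. Comparing right Haar measures shows that it has $\lessapprox L^b$ members. The sets $\exp(P_t/3)g$ cover the compact set, and the image of each in $G/H_i$ contains at most one point of $\Xi_i(t)$.

(d) Let $x,x'$ be active points in one patch. Let $\sigma$ be a bounded conjugate of the defining involution, with fixed algebra $\mathfrak h_x$. Its $(-1)$-eigenspace is a complement of $\mathfrak h_x$, so $x'=e^Yx$ with $\sigma Y=-Y$ and $|Y|\lesssim s$. The involution
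$$
\sigma'=\operatorname{Ad}(e^Y)\,\sigma\,\operatorname{Ad}(e^{-Y})=\operatorname{Ad}(e^{2Y})\,\sigma
$$
has fixed algebra $\mathfrak h_{x'}$.

Choose $\xi\in\mathfrak h_x^\perp$ and $\xi'\in\mathfrak h_{x'}^\perp$, both $O(R)$-close to $t$. Then $\sigma\xi=-\xi$ and $\sigma'\xi'=-\xi'$, so
$$
e^{2Y}\xi-\xi'=\sigma'\sigma\xi-\xi'=-\sigma'(\xi-\xi').
$$
By Lemma 3.1(c) and $\|\cdot\|_{-\xi'}=\|\cdot\|_{\xi'}$, the right side has norm $O(R)$ at $\xi'$. So $e^{2Y}\xi$ is $O(R)$-close to $\xi$. Lemma 3.1(d) now gives $\|Y\|_t\approx\|Y\|_\xi\lesssim R$. Hence all active points of a patch are $O(R)$-close, and (5) applies.

Finally, (a) and (b) give $m_i(t)^2\lessapprox L^{n_i}$. Together with (c) and (d), this proves the last claim. $\square$

### 5.4 Computing the blocks from the kernel

The kernel $\kappa$ is itself a field on $G/H_1$, with values in $\operatorname{Hom}(V_1,V_2)$. For an entry of $\Phi_t$, the norms at $t_1$ and $t_2$ are comparable. Substitute $Y=Z*Y'$ in (8) and integrate over $Z$. By Lemma 3.2,
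$$
\Phi(q,p)=\int e^{it_1(Y')}\,\langle w(Y'),\kappa(x^{-1}e^{Y'}y)\rangle\,d_{t_1}Y' .
$$
Here $w(Y')$ is the integral over $Z$ of $e^{i(t_1-t_2)(Z)}$ times a tame function of $(Z,Y')$ with bounded support. So $w$ is tame and has bounded support. By Lemma 4.1(a), the entry is the value on $\kappa$ of a top scale packet.

By Lemma 5.2(a,b), the total number of entries is
$$
\lessapprox\sum_tm_1(t)m_2(t)\lessapprox\sum_tm_1(t)J_t\lessapprox L^{n_1}.
$$
Proposition 4.4(b) computes all of them from the grid values of $\kappa$ in $\lessapprox L^{n_1}$ operations.

### 5.5 Proof of Theorem 1.1

The circuit computes the matrices $\Phi_t$ as in Section 5.4, and then evaluates (9) using (10). Apart from the matrix products, this takes $\lessapprox N_1+N_2+L^n$ operations.

Consider a class $t$ with $\mu=\min_im_i(t)\ge1$; the other classes have empty blocks. Since $\mu\lessapprox J_t$, its product can be padded and cut into $\lessapprox J_t\max_im_i(t)/\mu^2$ products of $\mu\times\mu$ matrices. By Lemma 5.2, for any $\delta>0$ the total cost of the products is
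$$
\lessapprox\sum_tJ_t\max_im_i(t)\,\big(\min_im_i(t)\big)^{\omega-2+\delta}\lessapprox L^{\,n+(\omega-2+\delta)\gamma}.
$$
Choose $\delta\le1$ with $\delta\gamma\le\epsilon/2$. The factors hidden in $\lessapprox$ are at most $L^{C_0/\ell}$, with $C_0$ independent of $\ell$. So a large $\ell$ gives the stated sizes of the circuit and the grid.

All sparse factors have polynomially bounded norms, with exponents independent of $k$ and of $N_1,N_2$. The total error in each output is therefore
$$
O\Big(L^{C_2}R^{-k}\,|\kappa|_k\sum_i|f_i|\Big),
$$
where $C_2$ is independent of $k$. Take $k\ge\ell(K+C_2)$, and let $\Omega'$ contain the finitely many compact sets on which $\kappa$ was used. $\square$

## 6 Examples

In each example the region is bounded, the kernel satisfies $|\kappa|_k=O(1)$, there are $O(L^n)$ sample points, and the accuracy is that of Theorem 1.1.

### 6.1 Intertwiners on symmetric spaces

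Hyperbolic space $\mathrm{SO}_0(d,1)/\mathrm{SO}(d)$ is symmetric. A layer between tensor fields of any two types therefore costs $O(L^{d+\epsilon})$ operations, against $L^{2d}$ for direct summation. The same bound holds on de Sitter space $\mathrm{SO}_0(d,1)/\mathrm{SO}_0(d-1,1)$, where the stabilizer is not compact. On the cone $\mathrm{GL}(d,\mathbb R)/\mathrm O(d)$ of positive definite matrices, the cost is $O(L^{d(d+1)/2+\epsilon})$.

Only one of the two spaces has to be symmetric. So a layer that lifts a field from the hyperbolic plane to $\mathrm{SL}(2,\mathbb R)$ costs $O(L^{3+\epsilon})$, as does a layer that projects it back. None of these bounds needs fast matrix multiplication.

### 6.2 Intertwiners for regular G-CNNs

For $H_1=H_2=\{e\}$, the layer is convolution on $G$. The cost is $O(L^{e+\epsilon})$ with $e=\dim G+(\omega-2)b$.

| Group | $\dim G$ | $b$ | Exponent of direct summation | $e$ |
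|---|---|---|---|---|
| $\mathrm{SE}(2)$, $\mathrm{SL}(2,\mathbb R)$ | 3 | 1 | 6 | $1+\omega$ |
| Similarities of the plane | 4 | 2 | 8 | $2\omega$ |
| $\mathrm{SE}(3)$, Lorentz group $\mathrm{SO}_0(3,1)$ | 6 | 2 | 12 | $2+2\omega$ |
| Affine group of the plane | 6 | 3 | 12 | $3\omega$ |
| Homographies $\mathrm{SL}(3,\mathbb R)$ | 8 | 3 | 16 | $2+3\omega$ |

We do not prove lower bounds, but the appearance of $\omega$ is expected. On $\mathrm{SO}(3)$, the convolution theorem turns convolution at bandwidth $L$ into about $L$ products of matrices of size up to $2L+1$. Computing these products has exponent $1+\omega$, which is also the exponent that Theorem 1.1 gives.

## 7 Conclusion

We have shown that a smooth steerable convolution between bounded regions of any two homogeneous spaces of a Lie group can be approximated, to inverse polynomial accuracy, in $O(N^{\omega/2+\epsilon})$ operations. When one of the spaces is symmetric, the cost is nearly linear. Double cosets, which classify the kernels in [1], also govern the cost: the active double cosets of the approximate subgroups index the numbers that the algorithm stores.

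The result is asymptotic. Its constants depend on the group, the field types, the region and the accuracy, and we have not optimized them or the precomputation. It remains open whether nearly linear cost extends to all Gelfand pairs, and whether the factor $L^\epsilon$ can be made polylogarithmic for every Lie group.
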